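# Nonsmooth SOR for $L^1$-fitting: A short convergence proof by substitution

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short proof of the convergence theorem of Glowinski, Kärkkäinen, Valkonen and Ivannikov for their adaptive over-relaxation method. The method minimizes a positive definite quadratic plus a weighted $\ell^1$ distance to given data, with relaxation parameters capped by a number smaller than 2. We overwrite the components of an arbitrary vector, one at a time, by those of the new iterate, and bound the cost of each substitution by completing a square. A single use of the resulting inequality gives convergence at a geometric rate. No descent lemma, compactness argument or matrix splitting is needed.

**AMS Subject Classification:** 65K10, 90C25

**Key words:** over-relaxation, non-smooth objective function, coordinate descent, Moreau envelope

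## 1 Introduction

The subject of this article is the iterative solution of the nonsmooth minimization problem

$$\min_{v\in\mathbb R^N}J(v),\qquad J(v)=\frac12\,Av\cdot v-b\cdot v+\sum_{i=1}^N\alpha_i|v_i-z_i|, \tag{1}$$

where $A=(a_{ij})$ is symmetric and positive definite, $b,z\in\mathbb R^N$, and all $\alpha_i>0$. Such problems arise from the discretization of image denoising with $L^1$-fitting, $z$ being the noisy image. Since $J$ is continuous, coercive and strictly convex, it has a unique minimizer $u$.

Building on the Gauß-Seidel theory of [1], Glowinski, Kärkkäinen, Valkonen and Ivannikov [2] solve (1) by point-wise over-relaxation, reducing the relaxation parameter near the kinks $z_i$. Their main result [2, Theorem 4.1] states that the iterates $u^n$ converge to $u$ from every starting vector. Their proof first derives $u^{n+1}-u^n\to0$ from a descent estimate, and then passes to the limit in a combination of variational inequalities.

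We know of no later proof written for this adaptive rule, but three general approaches can be adapted to it.

- *Compactness* (Tseng [8] for exact steps, Gräser and Sander [3] for inexact ones). One verifies sufficient descent, shows that cluster points are coordinate-wise minimizers, and shows that such points minimize $J$.
- *Matrix splitting* (Mangasarian [5] for complementarity problems, Yuan, Zheng, Shen and Ghanem [9] for composite problems with a constant parameter). One proves a descent estimate and an error bound. Together they give a geometric rate.
- *Subspace correction* (Park [7]). One compares the remaining error with the decrease achieved in a sweep. This identifies sharp contraction factors in great generality.

Each of these arguments has two halves: one measures the decrease of $J$, and the other turns a small decrease into near-optimality. Our proof rests instead on the single inequality

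$$J(u^{n+1})\le J(v)+C\|v-u^n\|^2,\qquad\forall v\in\mathbb R^N, \tag{2}$$

where $\|\cdot\|$ is the Euclidean norm and $C$ depends only on $A$ and on the cap $\omega_f<2$ on the relaxation parameters. We obtain (2) from a computation in one variable and use it once.

Two ingredients have precedents. Li and Sun [4, Lemma 3.1] copy an updated coordinate into a comparison point in their study of randomly permuted gradient steps on smooth functions. They combine this with a descent inequality, an optimality condition for a restricted Moreau envelope, and averaging over the order, none of which is needed here. Testing an inequality like (2) on the segment from $u^n$ to $u$ is a standard device; see Nesterov [6] and [4, Theorem 3.2]. Our contribution is the direct proof of (2) for the nonsmooth, over-relaxed sweep, and the short proof of the theorem that results.

Section 2 describes the algorithm and proves its convergence, without relying on any of the results just cited. Section 3 records what (2) gives when $A$ is only semi-definite with positive diagonal and $b=0$.

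## 2 The point-wise over-relaxation method

### 2.1 Description of the algorithm

Fix $\omega_f\in[1,2)$ and $u^0\in\mathbb R^N$. Given $u^n$, the components of $u^{n+1}$ are computed in the order $i=1,\dots,N$. First, $u_i^{n+1/2}$ is the minimizer of $\xi\mapsto J(u_1^{n+1},\dots,u_{i-1}^{n+1},\xi,u_{i+1}^n,\dots,u_N^n)$. Up to an additive constant, this function is

$$\frac12a_{ii}\xi^2-f_i^n\xi+\alpha_i|\xi-z_i|,\qquad f_i^n=b_i-\sum_{j<i}a_{ij}u_j^{n+1}-\sum_{j>i}a_{ij}u_j^n. \tag{3}$$

Then

$$u_i^{n+1}=u_i^n+\omega_i^n\,(u_i^{n+1/2}-u_i^n). \tag{4}$$

The relaxation parameter is

$$\omega_i^n=1\qquad\text{if }(u_i^{n+1/2}-z_i)(u_i^n-z_i)\le0. \tag{5}$$

Otherwise the ratio $\kappa=(u_i^{n+1/2}-z_i)/(u_i^n-z_i)$ is positive, and

$$\omega_i^n=\begin{cases}\omega_f&\text{if }\kappa\ge1,\\[2pt] \min\{\omega_f,\ 1/(1-\kappa)\}&\text{if }\kappa<1.\end{cases} \tag{6}$$

In all cases $1\le\omega_i^n\le\omega_f$. Since $1/(1-\kappa)=(u_i^n-z_i)/(u_i^n-u_i^{n+1/2})$, this is exactly algorithm (49)–(51) of [2] with the rule (55)–(57). There, $\omega_f$ is taken in $(1,\omega_{\rm opt}]$ with $\omega_{\rm opt}<2$, so our range for $\omega_f$ contains theirs.

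### 2.2 Convergence of the algorithm

Let $\mu>0$ be the smallest eigenvalue of $A$, and set

$$C=\frac{\omega_f}{2(2-\omega_f)}\sum_{i,j=1}^N\frac{a_{ij}^2}{a_{ii}},\qquad \tau=\frac{\mu}{2(C+\mu)}\in(0,1).$$

**Theorem 2.1.** *Let $A$ be symmetric and positive definite, and let $\omega_f\in[1,2)$. For every $u^0\in\mathbb R^N$, the iterates of (3)–(6) converge to the solution $u$ of (1). More precisely,*

$$\|u^n-u\|^2\le\frac{2(1-\tau)^{n+1}}{\mu\tau^2}\,\bigl[J(u^0)-J(u)\bigr],\qquad\forall n\ge0. \tag{7}$$

*Proof.* For given $n$ and $i$, write $a=a_{ii}$, $m=u_i^{n+1/2}$, $t=u_i^{n+1}$ and $\lambda=f_i^n-am$.

**1) The supporting line at $m$ also touches at $t$.** Since $m$ minimizes (3), we have $|\lambda|\le\alpha_i$ and $\lambda(m-z_i)=\alpha_i|m-z_i|$. This equality remains true with $t$ in place of $m$. Indeed, in case (5) we have $t=m$. In case (6) we have $\lambda=\alpha_i\operatorname{sign}(m-z_i)=\alpha_i\operatorname{sign}(u_i^n-z_i)$ and

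$$t-z_i=[1-\omega_i^n(1-\kappa)]\,(u_i^n-z_i),$$

where the bracket is nonnegative by (6). Therefore

$$\alpha_i|t-z_i|-\alpha_i|\xi-z_i|\le\lambda(t-\xi),\qquad\forall\xi\in\mathbb R. \tag{8}$$

**2) Substitution gives (2).** Take any $v\in\mathbb R^N$, let $h=v-u^n$, and pass from $w^0=v$ to $w^N=u^{n+1}$ through the vectors

$$w^i=(u_1^{n+1},\dots,u_i^{n+1},v_{i+1},\dots,v_N).$$

The $i$-th step replaces $v_i$ by $t$. With $p=t-v_i$ and $\gamma=1-1/\omega_i^n\in[0,\frac12)$, relation (4) reads

$$t-m=\gamma(t-u_i^n)=\gamma(p+h_i).$$

Along the $i$-th coordinate line through $w^i$, the function $J$ equals (3) plus $c\,\xi$ plus a constant, where $c=\sum_{j>i}a_{ij}h_j$. Hence, by (8),

$$\begin{aligned}
J(w^i)-J(w^{i-1})&\le p\Bigl[\frac a2(t+v_i)-f_i^n+c+\lambda\Bigr]
=p\Bigl[a(t-m)-\frac a2\,p+c\Bigr]\\
&=(a\gamma h_i+c)\,p-\frac a2(1-2\gamma)\,p^2
\le\frac{(a\gamma h_i+c)^2}{2a(1-2\gamma)}.
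\end{aligned}$$

Here $1-2\gamma\ge(2-\omega_f)/\omega_f$, and the numerator is at most $\|h\|^2\sum_ja_{ij}^2$ by the Schwarz inequality. Summing over $i$ gives (2).

**3) One choice of $v$ gives (7).** Let $E_n=J(u^n)-J(u)\ge0$ and $v=(1-\tau)u^n+\tau u$. Since $J-\frac\mu2\|\cdot\|^2$ is convex,

$$J(v)-J(u)\le(1-\tau)E_n-\frac\mu2\,\tau(1-\tau)\|u^n-u\|^2.$$

Insert this in (2). As $\|v-u^n\|=\tau\|u^n-u\|$ and $\frac\mu2(1-\tau)-C\tau=\frac\mu2\tau$, we obtain

$$E_{n+1}+\frac{\mu\tau^2}{2}\|u^n-u\|^2\le(1-\tau)E_n.$$

Both terms on the left are nonnegative. Dropping the second gives $E_n\le(1-\tau)^nE_0$, and dropping the first then gives (7). □

**Remark 2.1** (On the relaxation rule). Parts 2) and 3) use the rule only through (8) and the bounds $1\le\omega_i^n\le\omega_f$. The theorem therefore holds for any parameters in $[1,\omega_f]$ such that, at each step, either $t=m$, or $m\ne z_i$ and $(t-z_i)(m-z_i)\ge0$. Since $C$ does not depend on the numbering of the unknowns, their order may also change from one sweep to the next.

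**Remark 2.2** (On matrix splitting). The shortest alternative proof we know is an adaptation of [9, Lemma 1, Theorems 1 and 4] to variable parameters. It also needs part 1). It then requires a triangular splitting with its subgradient inclusion, a three-point inequality, and an identity cancelling the skew part of the splitting. The three-point inequality is applied twice, for descent and for the error bound, and the two estimates are combined. Parts 2) and 3) replace these steps by one scalar computation and one choice of $v$.

The gain is in the argument rather than in the strength of the estimates. An inequality of the form (2) can also be extracted from [9, Lemma 1], and our constant $C$ is chosen for brevity; see [7] for sharp contraction factors.

## 3 The semi-definite case

When the denoising problem is posed without Dirichlet conditions, $b=0$ and the stiffness matrix $A$ has a positive diagonal but annihilates constant vectors. The iterative solution of this case is left aside in [2, Section 5.3]. Parts 1) and 2) above use only the symmetry of $A$ and $a_{ii}>0$, so (2) still holds. It yields the following bound, of a type known for related methods [7, 9].

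**Proposition 3.1.** *Let $A$ be symmetric and positive semi-definite with positive diagonal, and let $b=0$ and $\omega_f\in[1,2)$. Let $u$ be any minimizer of $J$, and set $R=\max\{\|v-u\|: J(v)\le J(u^0)\}$. Then the iterates of (3)–(6) satisfy*

$$J(u^n)-J(u)\le\frac{4CR^2}{n+1},\qquad\forall n\ge1.$$

*They are bounded and all their cluster points minimize $J$. In particular, they converge if the minimizer is unique.*

*Proof.* Since $J(v)\ge\sum_i\alpha_i|v_i-z_i|$, minimizers exist and $R$ is finite. Taking $v=u^n$ in (2) shows that $J(u^n)$ is nonincreasing, so $\|u^n-u\|\le R$. Next take $v=(1-\theta)u^n+\theta u$ with $\theta=2/(n+2)$, the step familiar from the conditional gradient method. With $E_n$ as above, convexity and (2) give

$$E_{n+1}\le\frac n{n+2}\,E_n+\frac{4CR^2}{(n+2)^2}.$$

Thus $E_1\le CR^2$, and the bound follows by induction because $\frac n{n+1}+\frac1{n+2}\le1$. The remaining assertions follow from the continuity of $J$. □
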